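# On the critical holding time of non-monotone coordinate search for non-smooth box constrained optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies a non-monotone pattern search that polls only the $2n$ coordinate directions, in random order. At step size $\tau$, the reference value is held for about $\tau^{-a}$ moves, with $0<a<2$, and is then lowered by random averaging. It is restarted slightly above the current function value whenever $\tau$ is reduced. Suppose that the kinks of a locally Lipschitz objective have codimension at least $\kappa$, in a quantitative sense defined here. If $a>2/(2+\kappa)$, then almost surely every accumulation point of the discrete quasi-minimal points is Clarke stationary. If $a<2/(2+\kappa)$ and $n\ge 2\kappa+2$, there is such an objective on which the method, with step halving and a small initial step, fails with probability close to one. The critical exponent is $1$ for Lipschitz functions and $2/3$ for convex functions and their differences. The case of equality is left open.

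**Keywords:** derivative free; non-monotone; box constraints; discrete quasi-minimal points; Clarke stationarity; random walks

**AMS Subject Classification:** 90C56; 65K05; 60J10

## 1. Introduction

We consider the problem
$$\min_{x\in\mathcal F}f(x),$$
where $\mathcal F\subset\mathbb R^n$ is a product of compact intervals of positive length and $f:\mathbb R^n\to\mathbb R$ is locally Lipschitz. Only values of $f$ on $\mathcal F$ are available.

García-Palomares, García-Urrea and Rodríguez-Hernández [10] treat this problem by a non-monotone (NM) pattern search. Trial points are compared with a reference value $\varphi\ge f(x)$. The step size $\tau$ is reduced at a *discrete quasi-minimal point* (DQP), where all trial points are rejected. Their theorem needs strict differentiability, and for non-smooth functions they point to dense sets of directions.

We ask whether the reference value can do the work of those directions. *If only coordinate directions are polled, for how long must $\varphi$ be held fixed?*

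For the algorithm of Section 2, which holds $\varphi$ for about $\tau^{-a}$ moves, the answer is governed by the codimension $\kappa$ of the kinks of $f$. The critical exponent is
$$a_c=\frac{2}{2+\kappa}.$$
For $a_c<a<2$, all accumulation points of the DQPs are almost surely stationary (Theorem 3.6). For $0<a<a_c$ this is false in general, for every real $\kappa\ge0$, in dimensions $n\ge2\kappa+2$ (Theorem 4.2). Convex functions have $\kappa\ge1$, and a piecewise linear example in the plane shows that $2/3$ cannot be improved for them (Theorem 4.3).

The following heuristic explains the formula. Put $R=\tau^{-a/2}$. Each update of $\varphi$ gains about $\tau R$. It produces a spurious DQP if the current point is on a kink, which has probability about $R^{-\kappa}$, and the new $\varphi$ is within $O(\tau)$ of its value, which has probability about $R^{-1}$. One step size therefore yields a decrease of about $\tau R^{2+\kappa}$.

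The rest of this section collects background and definitions. Section 2 states the algorithm, Section 3 proves convergence, Section 4 gives the counterexamples, and Section 5 lists what remains open.

### 1.1 *Notation*

Components carry superscripts, and $e_1,\dots,e_n$ are the canonical vectors. Distances and radii of cubes refer to the maximum norm $|\cdot|$. The number $L\ge1$ is a Lipschitz constant of $f$ within distance $2$ of $\mathcal F$.

The positive constants $c,C$ may change from line to line. They may depend on $f$, $n$, the parameters and the region under study, but not on $\tau$, the current point or the reference value. We write $\lambda=\log(1/\tau)$, and all estimates are for sufficiently small $\tau$.

### 1.2 *Derivative-free methods for non-smooth functions*

Monotone coordinate search can stall at a non-stationary point of a convex function [15]. The standard remedy is an asymptotically dense set of directions; see [1] and the survey [8, Section 2.4.3]. The NM theory in [9] obtains Clarke stationarity with probability one by choosing the directions themselves at random. Fixed directions suffice in [12], where smooth approximations of $f$ must be supplied. We use neither device.

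A threshold of a different kind, on the number of random directions in a monotone method, is shown to be sharp in [14].

### 1.3 *Non-monotone reference values*

The update $\varphi\leftarrow(1-\beta)f(x)+\beta\varphi$ with random $\beta$ is taken from [10, Section 4.6]. Holding $\varphi$ over several successful iterations was proposed in [11] as an aid to global search. Summable increases of the reference value appear in [6]. The recent complexity bounds for NM direct search in [5] concern smooth functions.

Random walks in shrinking level sets underlie the great deluge heuristic [7] and the convex optimization methods of [2,16]. Those methods run the walk until it mixes. Our walks stop long before the roughly $\tau^{-2}$ moves needed to cross a level set, and the level sets need not be convex.

The analysis borrows Nash's method [17], the use of paths to prove Nash inequalities [4], Carne's bound [3] and an iteration of Grigor'yan [13]. The additional difficulty is that a lattice level set can have long parts that are poorly connected to the rest.

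### 1.4 *Necessary conditions*

**Definition 1.1** A point $x\in\mathcal F$ is *stationary* if, for every feasible direction $w$ at $x$,
$$\limsup_{y\to x,\ t\downarrow0}\frac{f(y+tw)-f(y)}{t}\ge0 .$$

This is the Karush–Kuhn–Tucker condition when $f$ is strictly differentiable, and global optimality when $f$ is convex.

**Definition 1.2** A set $\mathcal U\subseteq\mathcal F$ is a *slope* if there are $\gamma,\delta\in(0,1]$ and $w$ with $|w|=1$ such that, for all $y\in\mathbb R^n$ within distance $\delta$ of $\mathcal U$ and all $t\in[0,\delta]$,
$$f(y+tw)\le f(y)-\gamma t,\qquad y\in\mathcal F\Rightarrow y+tw\in\mathcal F. \tag{1}$$

No point of a slope is stationary. Since $\mathcal F$ is a box, every non-stationary point has a neighbourhood in $\mathcal F$ that is a slope.

### 1.5 *Codimension of the kinks*

**Definition 1.3** A point $x$ is *$(\epsilon,\rho)$-rough* if no $g\in\mathbb R^n$ satisfies
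$$|f(x+h)-f(x)-g^{\mathrm T}h|\le\epsilon\rho\quad\text{for all }|h|\le\rho .$$
For $\kappa\ge0$, we write $f\in\mathcal K_\kappa$ if for each $\epsilon>0$ there is $C_\epsilon$ with the following property. Whenever $0<\rho\le r\le1$, the $(\epsilon,\rho)$-rough points occupy at most a fraction $C_\epsilon(\rho/r)^\kappa$ of any cube of radius $r$ centred in $\mathcal F$.

Every locally Lipschitz function lies in $\mathcal K_0$. Each $\mathcal K_\kappa$ is a vector space containing the $C^1$ functions. The function $\|Mx\|_2$ lies in $\mathcal K_\kappa$ with $\kappa=\operatorname{rank}M$, because its rough points are within $C\rho/\epsilon$ of $\ker M$.

**Proposition 1.4** *Convex functions on $\mathbb R^n$, and hence their differences, belong to $\mathcal K_1$.*

*Proof* Let $D_j(x)=f(x+n\rho e_j)+f(x-n\rho e_j)-2f(x)\ge0$, and let $g$ be a subgradient at $x$. The function $h\mapsto f(x+h)-f(x)-g^{\mathrm T}h$ is convex and non-negative. If all $D_j(x)\le\epsilon\rho$, it is at most $\epsilon\rho$ at the points $\pm n\rho e_j$. Their convex hull contains $\{|h|\le\rho\}$, so $x$ is not rough.

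The integral of $D_j$ along a segment of the cube parallel to $e_j$ telescopes and is at most $C\rho^2$. Thus $D_j>\epsilon\rho$ on a part of the segment of length at most $C\rho/\epsilon$. ■

## 2. The algorithm

Fix $z_0\in\mathcal F$ and parameters
$$\tau_0,\mu,\bar\beta\in(0,1),\qquad p>1,\qquad 0<a<2,\qquad 0<b<1-a/2 .$$
The algorithm runs the stage in Figure 1 for $k=0,1,\dots$. All random draws are independent.

> 1. Set $\tau=\tau_0\mu^k$, $x=z_k$ and $\varphi=f(x)+\tau^b$. Let $m$ be the least odd integer with $m\ge\tau^{-a}$.
> 2. REPEAT $m$ times:
>    - Poll the points $x\pm\tau e_j$ in uniformly random order.
>    - Move $x$ to the first $y\in\mathcal F$ with $f(y)\le\varphi-\tau^p$.
>    - IF there is none, set $z_{k+1}=x$ and end the stage.
> 3. Draw $\beta$ uniformly from $[0,\bar\beta]$, set $\varphi\leftarrow(1-\beta)f(x)+\beta\varphi$, and go to line 2.

Figure 1. Stage $k$ of NM coordinate search with a held reference value.

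This is iteration (11) of [10], with $\beta=1$ except at every $m$th success. The one departure is the restart of $\varphi$ in line 1, which cannot be omitted (Remark 4.4).

One execution of line 2 is an *epoch*. Line 3 lowers $\varphi$ by at least $(1-\bar\beta)\tau^p$, so a stage has at most $C\tau^{-p}$ epochs. The points $z_1,z_2,\dots$ are DQPs. Since $f(z_{k+1})\le f(z_k)+(\tau_0\mu^k)^b$, the sequence $f(z_k)$ converges.

Within a stage we use the scaled quantities
$$v=\frac x\tau,\quad F(v)=\frac{f(\tau v)}\tau,\quad \ell=\frac{\varphi-\tau^p}\tau,\quad \varsigma=\tau^{p-1},\quad R=\sqrt m .$$
We write $v\in\mathcal U$ when $\tau v\in\mathcal U$. We call $\ell$ the *level* and $s(v)=\ell-F(v)$ the *slack*. The current point always has $s\ge-\varsigma$, and line 3 replaces $\ell$ by
$$\ell'=\ell-(1-\beta)(s(v)+\varsigma). \tag{2}$$

The iterates lie in $\mathcal V=(z_k/\tau+\mathbb Z^n)\cap\mathcal F/\tau$. Let $G_\ell$ be the nearest-neighbour graph on $\{v\in\mathcal V:F(v)\le\ell\}$, and let $\pi(v)\le2n$ denote its degrees. If $X_0,\dots,X_m$ are the points of an epoch, then $X_1,X_2,\dots$ is a simple random walk on $G_\ell$. The stage can end only at $X_0$ or $X_1$, because any later move can be reversed.

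We use Carne's bound [3] in the following form. Let $T$ be a self-adjoint contraction on a weighted $\ell^2$ space of a finite graph, whose entries vanish between non-adjacent vertices. If the sets $E,E'$ are at graph distance at least $d$, then
$$\|1_{E'}T^t1_E\|\le2e^{-d^2/2t}. \tag{3}$$
Indeed, $T^t$ is an average of Chebyshev polynomials of $T$, each of norm at most one, and the degrees $\ge d$ have total weight at most $2e^{-d^2/2t}$.

Put $A=C_0R\sqrt\lambda$. An epoch is *long* if $|X_t-X_0|>A$ for some $t$. Note that $\tau A\to0$.

**Lemma 2.1** *If $C_0$ is large enough, a stage contains a long epoch with probability at most $\tau$.*

*Proof* Apply (3) to the transition matrix of the walk and to single vertices. Summing over end points, times and epochs gives the bound $C\tau^{-n}m\tau^{-p}e^{-(A-1)^2/2m}$. ■

## 3. Convergence above the critical exponent

Fix a slope $\mathcal U$. Consider a cube of scaled radius $r\in[1,3A]$ centred in $\mathcal U$, and an interval $I$ of length $h\ge1$. Then
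$$\#\{v\in\mathcal V\text{ in the cube}:F(v)\in I\}\le Chr^{n-1}. \tag{4}$$
To see this, surround these points by disjoint unit cubes. By (1), a line parallel to $w$ meets their union in a set of length at most $C(h+L)/\gamma$.

Let $J=\lceil4n(L+1)/\gamma\rceil$. A point is *deep* if its slack is at least $L$. Let $B_\ell$ be the set of $v\in\mathcal V$ with $s(v)\ge-\varsigma$ from which no deep point can be reached in between $1$ and $J$ acceptable moves.

A stage can end only in $B_\ell$. No deep point lies in $B_\ell$, since one can leave it and come back.

**Lemma 3.1** *Let $f\in\mathcal K_\kappa$, and let $Q^*$ be a cube of radius $3A$ centred in $\mathcal U$. There is a set $\mathcal S$ of at most $CA^{n-\kappa}$ points such that, for every $\ell$,*
$$B_\ell\cap Q^*\subseteq\{v\in\mathcal S:\ \ell-L<F(v)\le\ell+1\}.$$

*Proof* Put $\epsilon=\gamma/(4nJ)$. Let $\mathcal S$ consist of the $v\in\mathcal V\cap Q^*$ for which $\tau v$ is $(\epsilon,J\tau)$-rough. Every point within $\tau/2$ of such a $\tau v$ is $(\epsilon/4,2J\tau)$-rough, so Definition 1.3 gives the bound on $\#\mathcal S$.

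Now let $v\in\mathcal V\cap Q^*$ satisfy $v\notin\mathcal S$ and $s(v)\ge-\varsigma$. For some $g$,
$$|F(v+h)-F(v)-g^{\mathrm T}h|\le\gamma/(4n)\qquad(|h|\le J).$$
Taking $h=w$ gives $g^{\mathrm T}w\le-\gamma/2$. Hence $g^{\mathrm T}d\le-\gamma/(2n)$ for some $d=\operatorname{sign}(w^j)e_j$ with $w^j\ne0$.

For $t=1,\dots,J$, the point $v+td$ is feasible, by (1) and because $\mathcal F$ is a box. Moreover, $F(v+td)\le F(v)-t\gamma/(4n)$. Since $\varsigma\le\gamma/(4n)$, all these points are acceptable, and the last one is deep. Thus $v\notin B_\ell$. ■

For a function $\phi$ on $G_\ell$, let $\mathcal E(\phi)$ be the sum of $(\phi(u)-\phi(v))^2$ over the edges of $G_\ell$.

**Lemma 3.2** *Let $Q$ be a cube of radius $A$ centred in $\mathcal U$. If $\phi$ vanishes outside $Q$ and $1\le r\le R$, then*
$$\sum_{v\in G_\ell\setminus B_\ell}\phi(v)^2\le Cr^2\mathcal E(\phi)+Cr^{-n}\Big(\sum_v|\phi(v)|\Big)^2 .$$

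*Proof* Each $v$ in the sum is joined to a deep point by at most $J$ edges. Each edge and each deep point is used by a bounded number of these paths. It therefore suffices to bound the sum over deep points of $Q$. We may also assume $r\ge L/\gamma$, since the claim is trivial for bounded $r$.

Let $H=\{h\in\mathbb Z^n:|h-rw|\le\gamma r/L\}$ and $H_v=\{h\in H:v+h\in\mathcal V\}$. Because $v+rw$ lies in the scaled box,
$$cr^n\le\#H_v\le\#H\le Cr^n .$$

For each $h\in H$, fix a lattice path from $0$ to $h$ that is monotone in every coordinate and stays within distance $1$ of the segment $[0,h]$. It has at most $2nr$ edges. If $v$ is deep and $h\in H_v$, the translate of this path by $v$ lies in $G_\ell$. Indeed, it stays in the box, and for $0\le t\le1$,
$$F(v+th)\le F(v)-\gamma tr+Lt|h-rw|\le\ell-L .$$

Averaging over $H_v$ gives
$$\phi(v)^2\le Cr^{-n}\sum_{h\in H_v}(\phi(v)-\phi(v+h))^2+Cr^{-2n}\Big(\sum_{h\in H_v}|\phi(v+h)|\Big)^2 .$$
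Sum over $v$ and apply the Cauchy–Schwarz inequality along the paths. For fixed $h$, an edge lies in at most $2nr$ translates, so the first terms contribute at most $Cr^2\mathcal E(\phi)$. The second terms contribute at most $Cr^{-2n}\#H(\sum|\phi|)^2$. ■

Lemma 3.2 gives no control on $B_\ell$. To compensate, we introduce an *alarm*, which has no effect on the algorithm. It rings during an epoch

- (i) if the stage ends;
- (ii) independently with probability $\nu=\lambda^5/m$, at each time $1\le t\le m$ with $X_t\in B_\ell$;
- (iii) as soon as $|X_t-X_0|>A$.

In case of a tie, the alarm counts as type (iii).

**Lemma 3.3** *There are $c_1,C_1>0$ with the following property. Let an epoch start at $y\in\mathcal U$, and let $q(v)$ be the probability that no alarm rings in it and $X_m=v$. Then*

- (a) $q(v)\le CR^{-n}$;
- (b) $\sum_vq(v)|v-y|\le C_1R$;
- (c) $\sum_{v\in E}q(v)\le1/2$, *where $E$ is the set of points that have slack at most $c_1R$ or lie within $c_1R$ of the boundary of the scaled box.*

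*Proof* Work in $\ell^2(\pi)$ on the non-isolated vertices of $G_\ell$, and let $P$ be the transition matrix. Let $Q$ be the cube of radius $A$ about $y$, and put
$$\chi=1_Q(1-\nu1_{B_\ell}),\qquad T=\chi^{1/2}P\chi^{1/2},\qquad \psi^u_t=T^t1_{\{u\}}/\pi(u).$$
The operator $T$ is a self-adjoint contraction, and
$$q(v)\le2n\sum_u\mathbb P(X_1=u)\,\psi^u_{m-1}(v). \tag{5}$$

*Decay of the norm.* Let $\phi_t=e^{-t(1-T)}\psi_0^u$ and $\Gamma(t)=\|\phi_t\|^2$. Then $\phi_t\ge0$, $\sum\pi\phi_t\le1$ and $\Gamma(0)\le1$. Also,
$$-\tfrac12\Gamma'=\sum\pi(1-\chi)\phi_t^2+\mathcal E(\chi^{1/2}\phi_t).$$
Where $\chi<1$, we have $1-\chi\ge\nu$. Where $\chi=1$, we use Lemma 3.2 for $\chi^{1/2}\phi_t$. This gives, for some $C_2\ge1$,
$$\Gamma\le-(\nu^{-1}+C_2r^2)\Gamma'+C_2r^{-n}\qquad(1\le r\le R).$$
As long as $\Gamma\ge2C_2R^{-n}$, take $r=(2C_2/\Gamma)^{1/n}$ and integrate:
$$t/2\le\nu^{-1}\log(1/\Gamma(t))+C\Gamma(t)^{-2/n}\le Cm/\lambda^4+C\Gamma(t)^{-2/n}.$$
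Hence $\Gamma(t)\le Ct^{-n/2}$ for $m/(4\lambda^3)\le t\le m$. The same bound is immediate if $\Gamma(t)<2C_2R^{-n}$.

The graph is bipartite, so the spectral measure of $T$ at $\psi_0^u$ is symmetric. Since $\xi^{2t}\le e^{-2t(1-\xi)}$ on $[0,1]$, we obtain, for integers $t$,
$$\|\psi^u_t\|^2\le2\Gamma(t)\le Ct^{-n/2}\qquad\big(m/(4\lambda^3)\le t\le m\big). \tag{6}$$
Now $\psi^u_{m-1}(v)=\langle\psi^u_{(m-1)/2},\psi^v_{(m-1)/2}\rangle$, so (5) and (6) prove (a).

*Decay of the tail.* For $\rho\ge R$, put $t_j=\lfloor2^{-j}(m-1)\rfloor$. Let $\alpha_j$ be the norm of the restriction of $\psi^u_{t_j}$ to $\{|v-u|\ge2^{-j/4}\rho\}$. By (3),
$$\alpha_j\le\alpha_{j+1}+2\exp(-c2^{j/2}\rho^2/m)\,\|\psi^u_{t_{j+1}}\|,$$
and $\alpha_j=0$ once $t_j=0$.

When $2^j\le\lambda^3$, (6) bounds the last norm by $C2^{jn/4}R^{-n/2}$. When $2^j>\lambda^3$, that norm is at most $1$, and the square root of the exponential factor is below $R^{-n/2}$. Summing gives $\alpha_0\le CR^{-n/2}e^{-c\rho^2/m}$. Together with (5) and (6), this yields
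$$\sum_{|v-y|\ge jR}q(v)^2\le CR^{-n}e^{-cj^2}\qquad(j=0,1,\dots).$$

Apply the Cauchy–Schwarz inequality on the shells $jR\le|v-y|<(j+1)R$ that meet $Q$. A shell has at most $C(j+1)^nR^n$ points, which proves (b). By (4), at most $Cc_1(j+1)^{n-1}R^n$ of them lie in $E\cap G_\ell$. Thus $\sum_Eq\le C\sqrt{c_1}$, and (c) holds for small $c_1$. ■

Let epoch $i=0,1,\dots$ start at $Y_i$ with level $\ell_i$. Call it *live* if no alarm rang in an earlier epoch of the stage and $Y_0,\dots,Y_i\in\mathcal U$.

An alarm can be likely from an individual starting point. The next lemma shows that it is unlikely after averaging over the two preceding epochs.

**Lemma 3.4** *Let $f\in\mathcal K_\kappa$ and $i\ge0$. The probability that epoch $i+2$ is live and has a first alarm of type* (i) *or* (ii) *is at most $\lambda^CR^{-1-\kappa}$.*

*Proof* Condition on the past at the start of a live epoch $i$. Let $Q^*$ be the cube of radius $3A$ about $Y_i$, and take $\mathcal S$ from Lemma 3.1. The alarm in question must ring inside $Q^*$.

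Condition further on the start of a live epoch $i+1$, with level $\ell$. By (2) and Lemma 3.3(a), the pair $(Y_{i+2},\ell_{i+2})$ has, on the event of no alarm, a density at $(v,\ell')$ bounded by
$$M(\ell')=\frac{CR^{-n}}{\ell-\ell'}\,1_{\{\ell-\ell'\ge(1-\bar\beta)\varsigma\}} .$$
Here the reference measure is counting measure times Lebesgue measure.

Fix $\ell'$, and run an epoch from a measure whose point masses are at most $M(\ell')$. After one move they are at most $2nM(\ell')$. Since $\pi$ is invariant, they never exceed $4n^2M(\ell')$. The conditional probability of the event in the lemma is therefore at most
$$C(2+\nu m)\int M(\ell')\,\#(B_{\ell'}\cap Q^*)\,d\ell'\le\lambda^CR^{-n}\sum_{v\in\mathcal S}\frac1{1+|\ell-F(v)|}. \tag{7}$$
We used that $v\in B_{\ell'}$ forces $F(v)-1\le\ell'\le F(v)+L$, and that $\log(1/\varsigma)\le C\lambda$.

It remains to average over $\ell=\ell_{i+1}$. For an interval $I$ of length one, (2), Lemma 3.3(a) and (4) give
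$$\mathbb P(\text{no alarm in epoch }i,\ \ell_{i+1}\in I)\le CR^{-n}\sum_{v\in G_{\ell_i}\cap Q^*}\frac1{1+\ell_i-F(v)}\le C\lambda R^{-n}A^{n-1}\le\frac{\lambda^C}R .$$
The harmonic sum is $O(\lambda)$ because all levels and values of $F$ lie in an interval of length $C/\tau$. For the same reason, each term of the sum in (7) has expectation at most $\lambda^C/R$ on the event of no alarm. Finally, $\#\mathcal S\le\lambda^CR^{n-\kappa}$. ■

**Proposition 3.5** *Let $f\in\mathcal K_\kappa$ and $2/(2+\kappa)<a<2$, and let $\bar x\in\mathcal F$ be non-stationary. There are $\delta_0,c>0$ such that every stage with $|z_k-\bar x|<\delta_0$ and $\tau$ sufficiently small ends with $\varphi\le f(z_k)-c$, with conditional probability at least $1-\tau^c$.*

*Proof* Choose $\delta_0$ so that $\mathcal U=\{x\in\mathcal F:|x-\bar x|\le2\delta_0\}$ is a slope. Put $i_*=\lfloor\delta_0/(2C_1\tau R)\rfloor$. Since $a<2$, we have $i_*\ge\tau^{-c}$.

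We first bound the probability of an alarm in a live epoch $i<i_*$. Lemma 2.1 handles type (iii). The initial slack is $\tau^{b-1}-\varsigma$. Unless one of epochs $0$ and $1$ is long, both therefore visit only deep points if the first $\beta$ exceeds $CA\tau^{1-b}$. This condition fails with probability $O(\tau^{1-b-a/2}\sqrt\lambda)$. By Lemma 3.4, the other epochs contribute at most
$$i_*\lambda^CR^{-1-\kappa}\le\lambda^C\tau^{a(2+\kappa)/2-1}.$$
The total is at most $\tau^c$.

If epoch $i$ is live and has no alarm, let $\xi_i=|Y_{i+1}-Y_i|$, and let $\zeta_i$ be the indicator that its final slack is at most $c_1R$. Otherwise set $\xi_i=\zeta_i=0$. Then $\xi_i\le A$. By Lemma 3.3, the conditional means of $\xi_i$ and $\zeta_i$ are at most $C_1R$ and $1/2$. Azuma's inequality gives
$$\sum_{i<i_*}\xi_i\le2C_1Ri_*\le\delta_0/\tau,\qquad\sum_{i<i_*}\zeta_i\le\tfrac34i_*,$$
except with probability $2e^{-ci_*/\lambda}$.

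Outside these exceptional events, induction shows that all $i_*$ epochs are live and have no alarm. At least a quarter of them lower $\varphi$ by $(1-\bar\beta)c_1\tau R$ or more. The total decrease is bounded below by a positive constant, whereas line 1 added only $\tau^b$. ■

**Theorem 3.6 (Convergence theorem)** *Let $f\in\mathcal K_\kappa$ and $2/(2+\kappa)<a<2$. Almost surely, every accumulation point of the DQPs $z_k$ generated by Figure 1 is stationary.*

*Proof* Fix a neighbourhood given by Proposition 3.5. By the Borel–Cantelli lemma, almost surely all but finitely many stages that start in it satisfy $f(z_{k+1})\le f(z_k)-c$. Since $f(z_k)$ converges, only finitely many stages start there. Countably many such neighbourhoods cover the non-stationary points. ■

**Corollary 3.7** *The conclusion holds for every locally Lipschitz $f$ if $1<a<2$, and for every difference of convex functions on $\mathbb R^n$ if $2/3<a<2$. In the latter range, if $f$ is convex, its values along the whole sequence of iterates converge almost surely to $\min_{\mathcal F}f$.*

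*Proof* Use Proposition 1.4, and note that $f(x)\le f(z_k)+\tau^b$ throughout stage $k$. ■

*Remark 3.8* In the parallel algorithm of [10], a processor that reaches a DQP may adopt a point supplied by another one. The proof allows $z_{k+1}$ to be replaced by any feasible point whose value is at most the final $\varphi$, provided the later draws are independent of this choice. Theorem 3.6 then holds for the starting points of the stages of every processor that keeps running.

## 4. Failure below the critical exponent

In this section $\mu=1/2$ and $\tau_0=2^{-k_0}$. We number the stages from $k_0$, so that $\tau=2^{-k}$. The starting points will lie on the grid $\tau_0\mathbb Z^n$, so $\mathcal V\subset\mathbb Z^n$.

A stage is *interrupted* when it ends or one of its epochs becomes long. A *pit* is a point $v\in\mathcal V$ such that $F\ge F(v)+1$ at all its neighbours in $\mathcal V$.

**Lemma 4.1** *There are $i_0\le C\lambda$ and $1\le S\le CA$ such that, from epoch $i_0$ until interruption, the current point satisfies $s+\varsigma\le S$. If an epoch in this period finishes at a pit, the next poll ends the stage with conditional probability at least $1/S$.*

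*Proof* The quantity $s+\varsigma$ starts at $\tau^{b-1}$. It grows by at most $LA$ within an epoch and is multiplied by $\beta\le\bar\beta$ between epochs. In epoch $i$ it is thus at most $\bar\beta^i\tau^{b-1}+LA/(1-\bar\beta)$. At a pit, a draw $\beta<1/S$ leaves no acceptable neighbour. ■

**Theorem 4.2** *Let $\kappa\ge0$, $0<a<2/(2+\kappa)$ and $n\ge2\kappa+2$. Let $\mathcal F=[0,1]^n$, and start at $e_1/2$. There is $f\in\mathcal K_\kappa$ such that, with probability tending to one as $k_0\to\infty$, no accumulation point of the iterates is stationary.*

*Proof* We place sparse wells along an edge of the box and show that a linear function confines the search to their vicinity.

*The function.* Put $w=-e_1+e_2/20$. Let $\omega:\mathbb R\to[0,1]$ be smooth, equal to $1$ near $0$ and zero outside $(-1,1)$, with $|\omega'|\le2$. Define
$$W(y)=2\,\omega(y^1/8)\,\omega(20\|y+y^1w\|_2).$$
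This function is smooth and vanishes for $|y|\ge8$. It equals $2$ at the origin and $0$ at every other integer point. Its derivative along $w$ is at most $1/2$ in absolute value.

Let $\theta_k=1/4+1/k$ and $h_k=(\theta_k-\theta_{k+1})/8$, and define the nested intervals
$$I_k^i=[\theta_{k+1}+ih_k,\ \theta_k-ih_k],\qquad i=1,2,3.$$
With the quantities of stage $k$, put $D=R\lambda^3$, and let $N$ be the least odd integer with $N\ge\lambda D^{\kappa/n}$. Then $N^2=o(R)$ and $\tau D=o(h_k)$.

The set $\mathcal W_k$ of *wells of order $k$* consists of the $y\in N\tau\mathbb Z^n$ with $y^1\in I^1_k$ and $0\le y^j\le\tau D$ for $j\ge2$. For a large fixed $k_1$, put
$$f(x)=\sum_jx^j-\sum_{k\ge k_1}\sum_{y\in\mathcal W_k}2^{-k}W(2^k(x-y)).$$
The terms of the double sum have disjoint supports. Hence $f$ is Lipschitz and decreases along $w$ at rate at least $0.45$. In particular,
$$\mathcal U=\Big\{x\in\mathcal F:x^1\ge\tfrac14,\ \sum_jx^j\le\tfrac34\Big\}$$
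is a slope. For large $k_0$, all iterates satisfy $\sum_jx^j\le3/4$, so the upper bounds never block a move.

*Membership in $\mathcal K_\kappa$.* Fix $\epsilon$ and $\rho$. The wells with $2^{-k}\le\epsilon\rho/8$ change $f$ by at most $\epsilon\rho/4$. Those with $2^{-k}\ge C\rho/\epsilon$ contribute a smooth function whose first-order Taylor remainder at distance $\rho$ is at most $\epsilon\rho/2$. Every $(\epsilon,\rho)$-rough point is therefore within $C_\epsilon\rho$ of a well of one of the boundedly many remaining orders. For these orders, $2^{-k}$ is comparable to $\rho$.

In a cube of scaled radius $r\ge1$, the proportion of lattice points that are wells of such an order is at most
$$Cr^{-n}\quad(r\le N),\qquad CN^{-n}\quad(N\le r\le D),\qquad CN^{-n}(D/r)^{n-1}\quad(r\ge D).$$
Since $N^n\ge D^\kappa$ and $n-1\ge\kappa$, each bound is at most $Cr^{-\kappa}$. Thus $f\in\mathcal K_\kappa$.

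*Reduction to one stage.* Put $K=n(n+2)$ and
$$\Psi(x)=\sum_jx^j-2K\max_{j\ge2}x^j .$$
On $\mathcal F$ we have $\Psi(x)\le x^1$. It suffices to prove that a stage $k$ starting with $\Psi\ge\theta_k$ reaches $\Psi\le\theta_{k+1}$ with probability at most $C\tau$. All iterates then lie in $\mathcal U$ with probability $1-O(\tau_0)$.

Call $\{x\in\mathcal U:\Psi(x)\in I_k^2\}$ the *zone*. Without a long epoch, the stage cannot enter it before epoch $i_0$. Within distance $O(\tau A)$ of the zone only wells of order $k$ affect $f$. On the lattice there,
$$F=F_0-2\cdot1_{\text{wells}},\qquad F_0(v)=\sum_jv^j .$$

From a point with $F_0\le\ell$, repeated moves along $-e_1$ reach a deep point. Every other point of $G_\ell$ there is a well, and its acceptable neighbours have $F_0\le\ell$. So in this region $B_\ell\cap G_\ell$ contains only isolated vertices. Consequently, an alarm in an epoch that starts in the zone implies an interruption.

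*Confinement.* Let $\Delta$ denote increments over a time interval spent in the zone, with time $t$ counted in moves. By Lemma 3.3(c), each epoch starting in the zone has conditional probability at most $1/2$ of finishing uninterrupted with slack at most $c_1R$.

Apply Azuma's inequality and a union bound over the polynomially many (in $1/\tau$) intervals. Except with probability $\tau$, any $h$ consecutive uninterrupted epochs in the zone include at least $h/2-\lambda\sqrt h\ge h/4-\lambda^2$ that lower the level by $cR$. Lemma 4.1 then gives, on all intervals in the zone before interruption,
$$\Delta F_0\le-c\,\Delta t/R+CR\lambda^2. \tag{8}$$

Call $v$ *high* if $F_0(v)+1>\ell$. For $j\ge2$, put
$$\Phi_j(v)=Kv^j-F_0(v)-(n+1)1_{\{v\text{ is a high well}\}} .$$
Updates of the level can only decrease $\Phi_j$. A move from a point of the zone with $v^j>0$ has non-positive expected effect on $\Phi_j$, as the following cases show.

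- At a point that is not high, all feasible moves are acceptable. The drift of $v^j$ is zero, and that of $F_0$ is non-negative.
- At a high well, either the stage ends or the acceptable moves are the feasible $-e_i$. The drift is at most $-K/n+1+(n+1)=0$.
- At any other high point, the acceptable moves are the feasible $-e_i$ and at most one $+e_i$, which leads to a high well. If $+e_j$ is rejected, the drift is at most $-K/(n+1)+1<0$. Otherwise it is at most $1-(n+1)/(n+1)=0$.

By Azuma's inequality again, except with probability $\tau$, we have $\Delta\Phi_j\le\lambda\sqrt{\Delta t}+C$ on every interval in the zone in whose interior $v^j>0$. With $c$ as in (8), we also have $\lambda\sqrt{\Delta t}\le c\Delta t/(2R)+CR\lambda^2$. On these intervals, therefore,
$$K\Delta v^j\le\tfrac12\Delta F_0+CR\lambda^2. \tag{9}$$

Suppose the stage crosses the zone downwards without interruption. Consider a time interval spent in the zone during which $\Psi$ passes from the top of $I_k^2$ to the bottom. Take a time in it with $\Psi\in I_k^3$, and let $j\ge2$ maximize $v^j$ at that time.

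If $v^j$ had been positive since the interval began, (9) would show that $\Psi$ has fallen by at most $C\tau R\lambda^2=o(h_k)$. This is impossible. Applying (8) and (9) from the last zero of $v^j$ now gives $v^j\le CR\lambda^2\le D/2$.

A crossing thus requires at least $ch_k/(\tau A)$ epochs that start with $\Psi\in I_k^3$ and $\max_{j\ge2}v^j\le D/2$.

*Capture.* Consider any epoch that starts at such a point. By Lemma 3.3(c), either it is interrupted with probability at least $1/4$, or $X_m\notin E$ with probability at least $1/4$.

Since $N^2=o(R)$, the latter event implies that $X_{m-N^2}$ has slack at least $LN^2$ and distance at least $N^2$ from the boundary. Conditionally on such a position, the last $N^2$ moves form a free simple random walk on $\mathbb Z^n$. As $N$ is odd, $N\mathbb Z^n$ has points of both parities within distance $2N$. By the local central limit theorem, $X_m\in N\mathbb Z^n$ with probability at least $cN^{-n}$.

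Unless the epoch is long, this end point is a well, and hence a pit. By Lemma 4.1, interruption occurs by the next poll with conditional probability at least $cN^{-n}/S$. The probability of a crossing is consequently at most
$$C\tau+\exp\Big(-\frac{ch_k}{\tau AN^nS}\Big)\le C\tau+\exp\big(-\lambda^{-C}\tau^{a(2+\kappa)/2-1}\big)\le C\tau. \qquad ■$$

For $\kappa=1$, a single convex function shows the same obstruction.

**Theorem 4.3** *Let $0<a<2/3$, $\mathcal F=[0,1]^2$ and*
$$f(x)=x^1+x^2+2|x^1-x^2|,$$
*whose only stationary point is the origin. Start at $(1,1)$. For every $\epsilon>0$, the probability that all iterates remain within $\epsilon$ of $(1,1)$ tends to one as $k_0\to\infty$.*

*Proof* Every lattice point on the diagonal is a pit. Off the diagonal, the two moves towards it are feasible and lower $F$ by at least $1$, so they are acceptable. This has two consequences.

First, $\Psi(x)=\min(x^1,x^2)$ has non-negative drift off the diagonal. Second, $|v^1-v^2|$ decreases with probability at least $1/2$ whenever it is positive. After a visit to the diagonal, it can therefore be coupled to stay below the absolute value of a simple random walk on $\mathbb Z$ started at $0$.

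Call an epoch *active* if it makes a move from the diagonal. Take such a move in an epoch of index at least $i_0$. Since $m$ is odd, this epoch or the next finishes an even number of moves, at most $2m$, after the visit. By the coupling, with probability at least $c/R$ the stage has ended by then or the point is on the diagonal. Lemma 4.1 gives an interruption by the following poll with conditional probability at least $c/(RS)$.

Each such trial uses at most two epochs. Hence, except with probability $2\tau$, the stage has no long epoch and at most $CRS\lambda$ active epochs.

Call a move *late* if it is made at or after the first visit to the diagonal in its epoch. With probability $1-O(\tau_0)$, the accumulated effect of all late moves on $\Psi$ is at all times bounded in absolute value by
$$\Theta=C\sum_{k\ge k_0}k^2\,2^{-k(1-3a/2)},$$
because $2\tau A\cdot CRS\lambda\le C\tau R^3\lambda^2$. Note that $\Theta\to0$ as $k_0\to\infty$.

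Let $Z$ be the accumulated net decrease of $\Psi$ over the other moves. It is a supermartingale starting at zero. On the event just described, $|1-\Psi-Z|\le\Theta$ at all times, and so $Z\ge-\Theta$.

Stop $Z$ when it first falls below $-\Theta$. Then $Z+\Theta+\tau_0$ is a non-negative supermartingale. By the maximal inequality, the stopped $Z$ exceeds $\epsilon/2$ with probability at most $2(\Theta+\tau_0)/\epsilon$. Thus $\Psi\ge1-\epsilon$ at all times with probability tending to one. ■

*Remark 4.4* Without the restart of $\varphi$, no holding time guarantees convergence. Use the formula of Theorem 4.3 on $[0,1]^3$, with $\tau_0^{p-1}\le1/2$, and start at $(1,1,0)$.

With positive probability, the first stage moves only $x^3$. It then ends with $\varphi-f(x)<\tau^p\le\tau/2$. In the next stage, any move of $x^1$ or $x^2$ raises $f$ by at least $\tau/2$ and is rejected. That stage ends with the corresponding inequality for its own step size. By induction, $x^1=x^2=1$ for ever.

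## 5. Final remarks

For the algorithm in Figure 1, holding the reference value can replace a dense set of directions. The worst-case holding exponent on $\mathcal K_\kappa$ is $2/(2+\kappa)$. It tends to zero as the kinks become thinner, which is consistent with the smooth theory of [10], where no holding is needed.

The case $a=2/(2+\kappa)$ is open, because the estimates on the two sides differ by powers of $\log(1/\tau)$. The dimension required in Theorem 4.2 has not been optimized. The constants depend on $f$ and $n$, and we make no claim about practical efficiency. It would also be of interest to know whether the same law holds when $\varphi$ is averaged after every move with $1-\beta=\tau^a$.

## References

[1] C. Audet and J.E. Dennis, Jr., *Mesh adaptive direct search algorithms for constrained optimization*, SIAM J. Optim. 17 (2006), pp. 188–217.

[2] D. Bertsimas and S. Vempala, *Solving convex programs by random walks*, J. ACM 51 (2004), pp. 540–556.

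[3] T.K. Carne, *A transmutation formula for Markov chains*, Bull. Sci. Math. 109 (1985), pp. 399–405.

[4] P. Diaconis and L. Saloff-Coste, *Nash inequalities for finite Markov chains*, J. Theoret. Probab. 9 (1996), pp. 459–510.

[5] A. Ding, T.H. Tran, and L.N. Vicente, *Non-monotone direct-search methods for deterministic and stochastic derivative-free optimization*, arXiv:2609.11567, 2026.

[6] M.A. Diniz-Ehrhardt, J.M. Martínez, and M. Raydan, *A derivative-free nonmonotone line-search technique for unconstrained optimization*, J. Comput. Appl. Math. 219 (2008), pp. 383–397.

[7] G. Dueck, *New optimization heuristics: The great deluge algorithm and the record-to-record travel*, J. Comput. Phys. 104 (1993), pp. 86–92.

[8] K.J. Dzahini, F. Rinaldi, C.W. Royer, and D. Zeffiro, *Direct-search methods in the year 2025: Theoretical guarantees and algorithmic paradigms*, arXiv:2403.05322.

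[9] U.M. García-Palomares, *A unified convergence theory for non monotone direct search methods (DSMs) with extensions to DFO with mixed and categorical variables*, Optimization Online, 2019.

[10] U.M. García-Palomares, I.J. García-Urrea, and P.S. Rodríguez-Hernández, *On sequential and parallel non-monotone derivative-free algorithms for box constrained optimization*, Optim. Methods Softw. 28 (2013), pp. 1233–1261.

[11] U.M. García-Palomares, F.J. González-Castaño, and J.C. Burguillo-Rial, *A combined global & local search (CGLS) approach to global optimization*, J. Global Optim. 34 (2006), pp. 409–426.

[12] R. Garmanjani and L.N. Vicente, *Smoothing and worst-case complexity for direct-search methods in nonsmooth optimization*, IMA J. Numer. Anal. 33 (2013), pp. 1008–1028.

[13] A. Grigor'yan, *Gaussian upper bounds for the heat kernel on arbitrary manifolds*, J. Differential Geom. 45 (1997), pp. 33–52.

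[14] C. Huang and Z. Zhang, *Non-convergence analysis of probabilistic direct search*, arXiv:2606.01320, 2026.

[15] T.G. Kolda, R.M. Lewis, and V. Torczon, *Optimization by direct search: New perspectives on some classical and modern methods*, SIAM Rev. 45 (2003), pp. 385–482.

[16] T. Liang, H. Narayanan, and A. Rakhlin, *On zeroth-order stochastic convex optimization via random walks*, arXiv:1402.2667, 2014.

[17] J. Nash, *Continuity of solutions of parabolic and elliptic equations*, Amer. J. Math. 80 (1958), pp. 931–954.
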